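# A SHORT PROOF OF THE CONVERGENCE CRITERION FOR MONOTONE INCREASING DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** For monotone increasing models satisfying two continuity assumptions, Bertsekas showed that the dynamic programming algorithm converges to the optimal value function if and only if a certain projection commutes with a certain intersection. We give a short, self-contained proof of this theorem and of its companion on optimal stationary policies. The proof uses neither Bellman's equation for the optimal value function nor a prior construction of uniformly ε-optimal policies. It also shows that the companion result needs only the first continuity assumption, continuity along increasing sequences. The same is true of the sufficient condition that the level sets in the control variable be closed and compact.

## 1. Introduction

An infinite horizon problem is commonly approached by iterating its dynamic programming (D.P.) mapping $T$ from a terminal cost $\bar J$. When costs are nonnegative, the iterates increase to a limit $J_\infty$, which may lie strictly below the optimal value function $J^*$.

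*Example* [1, § 1]. Take the system $x_{k+1}=2x_k+u_k$ with $x_k\ge0$ and $u_k>0$, cost $x_k$ per stage, and $\bar J=0$. Every policy has infinite cost, whereas $(T^N\bar J)(x)=(2^N-1)x$. Thus $J_\infty(0)=0$ and $J^*(0)=\infty$.

Strauch [9] proved that $J_\infty=J^*$ under a finiteness condition on the controls, and Schäl [8] gave conditions of compactness type. Bertsekas [1] removed the contraction hypothesis from Denardo's abstract framework [5] and obtained a necessary and sufficient condition [1, Prop. 11]. This is the principal new theorem of that paper, and it is our subject.

The proof in [1] first develops the theory of $J^*$. Policies that are nearly optimal at individual states are spliced into one that is nearly optimal at all states (Proposition 4 there). This yields Bellman's equation for $J^*$ and for stationary policies (Proposition 5 and Corollary 5.1), then an optimality test (Proposition 7) and a fixed point test for convergence (Proposition 10). A series of set inclusions completes the argument (Lemma 2 and Proposition 11).

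The monographs [4, Chap. 5] and [3, § 4.3] also reach convergence by way of Bellman's equation. So does the textbook [2, Chap. 4], which treats additive costs and avoids the splicing. (These three books are described from memory.) Szepesvári [10] extends the abstract theory to non-Markovian policies. The recent order-theoretic treatments [6], [7] have short proofs, but their main theorems assume that minimizing controls exist and that each policy mapping has a unique fixed point. Neither holds in general here.

Our purpose is to show that the preliminary theory of $J^*$ is unnecessary. A comparison of finite horizon costs gives, for every policy $\pi=\{\mu_0,\mu_1,\dots\}$,
$$J_\infty\le T_{\mu_0}J_\infty\le J_\pi .$$
This bound yields the necessity of the fixed point conditions at once. Sufficiency follows by iterating one inequality, and the set identities are those fixed point conditions written in terms of epigraphs.

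The ingredients have precedents. Lemma 1 below is the last part of the proof of [1, Prop. 5], with tolerances chosen so that no errors need be summed. The relation between projection and partial minimization is standard and appears in [1, Lemma 2]. The consequence $J_\infty\le TJ_\infty\le J^*$ of the bound above is in [1, Prop. 10], where it is derived from Bellman's equation. What we add is the direct route and the weaker hypotheses it permits. No result from the cited works is used in the proofs.

## 2. Notation and assumptions

The model is that of [1].

1. The state space $S$ and the control space $C$ are nonempty sets. Each state $x$ has a nonempty set $U(x)\subset C$ of admissible controls.

2. $M$ is the set of functions $\mu:S\to C$ with $\mu(x)\in U(x)$ for all $x$. A *policy* is a sequence $\pi=\{\mu_0,\mu_1,\dots\}$ in $M$. It is *stationary* if its terms are all equal.

3. $F$ is the set of functions $S\to[-\infty,\infty]$, and $e$ is the constant function 1. Inequalities, limits and infima in $F$ are pointwise. The epigraph of $J\in F$ is
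$$E(J)=\{(x,\lambda)\in S\times\mathbb R\mid J(x)\le\lambda\}.$$

4. A mapping $H:S\times C\times F\to[-\infty,\infty]$ is given, and we put
$$(T_\mu J)(x)=H(x,\mu(x),J),\qquad (TJ)(x)=\inf_{u\in U(x)}H(x,u,J).$$
Controls at different states can be chosen independently, so $TJ=\inf_{\mu\in M}T_\mu J$.

*Monotonicity assumption.* Throughout, $J\le J'$ implies $H(x,u,J)\le H(x,u,J')$ for all $x\in S$ and $u\in U(x)$. Hence $T$ and every $T_\mu$ preserve order.

## 3. Problem formulation

Fix $\bar J\in F$ with $\bar J(x)>-\infty$ for all $x$. The following conditions are understood to hold for all $x\in S$ and $u\in U(x)$.

*Assumption I.* $\bar J(x)\le H(x,u,\bar J)$.

*Assumption I.1.* If $\bar J\le V_0\le V_1\le\cdots$ in $F$, then $\lim_k H(x,u,V_k)=H(x,u,\lim_k V_k)$.

*Assumption I.2.* There is a constant $\alpha>0$ such that $H(x,u,J+re)\le H(x,u,J)+\alpha r$ for all $J\ge\bar J$ and all real $r>0$.

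Under I, the two sequences below are nondecreasing, and we may define
$$J_\pi=\lim_{N\to\infty}T_{\mu_0}\cdots T_{\mu_{N-1}}\bar J,\qquad J^*=\inf_\pi J_\pi,\qquad J_\infty=\lim_{N\to\infty}T^N\bar J .$$
All three functions are at least $\bar J$, and so is $TJ$ whenever $J\ge\bar J$. A policy is *optimal* if $J_\pi=J^*$. For $\pi=\{\mu,\mu,\dots\}$ we write $J_\mu$ in place of $J_\pi$.

The criterion involves the sets
$$D(J)=\{(x,u,\lambda)\in S\times C\times\mathbb R\mid u\in U(x),\ H(x,u,J)\le\lambda\},\qquad C_k=D(T^{k-1}\bar J),\quad k\ge1 .$$
For $A\subset S\times C\times\mathbb R$, let $P(A)$ be the projection of $A$ on $S\times\mathbb R$. Let $\overline{P(A)}$ be the result of closing $P(A)$ in the variable $\lambda$, separately for each $x$.

## 4. Results under Assumption I

***Convergence of the D.P. algorithm.*** We begin with a way of bounding the cost of a policy from above.

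**LEMMA 1.** *Let* I *hold and let $J\ge\bar J$.*

(a) *If* I.2 *holds and $TJ\le J$, then for each $\varepsilon>0$ some policy $\pi$ satisfies $J_\pi\le J+\varepsilon e$.*

(b) *If $\mu\in M$ and $T_\mu J\le J$, then $J_\mu\le J$.*

*Proof.* (a) Put $r_k=\varepsilon(1+\alpha)^{-k}$. Since $TJ\le J$ and $J$ never equals $-\infty$, there is $\mu_k\in M$ with $T_{\mu_k}J\le J+r_{k+1}e$. By I.2,
$$T_{\mu_k}(J+r_{k+1}e)\le J+(1+\alpha)r_{k+1}e=J+r_ke .$$
Applying this for $k=N-1,\dots,0$ gives
$$T_{\mu_0}\cdots T_{\mu_{N-1}}\bar J\le T_{\mu_0}\cdots T_{\mu_{N-1}}(J+r_Ne)\le J+\varepsilon e .$$
Now let $N\to\infty$.

(b) For every $N$ we have $T_\mu^N\bar J\le T_\mu^NJ\le J$. Q.E.D.

The next proposition is [1, Prop. 11], including the equivalences stated there in parentheses. Unlike the original, part (b) does not assume I.2.

**PROPOSITION 1.** *Let* I *and* I.1 *hold.*

(a) *If* I.2 *also holds, the following are equivalent:*

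- (i) $J_\infty=J^*$.
- (ii) $J_\infty=TJ_\infty$.
- (iii) $\overline{P\left(\bigcap_{k\ge1}C_k\right)}=\bigcap_{k\ge1}\overline{P(C_k)}$.

(b) *The following are equivalent:*

- (i) *$J_\infty=J^*$, and an optimal stationary policy exists.*
- (ii) *$J_\infty=TJ_\infty$, and $\inf_{u\in U(x)}H(x,u,J_\infty)$ is attained for every $x$.*
- (iii) $P\left(\bigcap_{k\ge1}C_k\right)=\bigcap_{k\ge1}\overline{P(C_k)}$.

*Proof.* We treat the two parts together.

(i) ⇒ (ii). Since $T\le T_\mu$ for all $\mu$, monotonicity gives, for every policy $\pi$,
$$T^{k+1}\bar J\le T_{\mu_0}T^k\bar J\le T_{\mu_0}T_{\mu_1}\cdots T_{\mu_k}\bar J .$$
Let $k\to\infty$, using I.1 in the middle term, and then take the infimum over $\pi$. We obtain
$$J_\infty\le T_{\mu_0}J_\infty\le J_\pi,\qquad J_\infty\le TJ_\infty\le J^* .\tag{1}$$
If $J_\infty=J^*$, the second chain consists of equalities. If in addition $\pi$ is optimal, so does the first, and $\mu_0(x)$ attains the infimum for every $x$.

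(ii) ⇒ (i). Apply Lemma 1 with $J=J_\infty$. In (a) it gives $J^*\le J_\infty+\varepsilon e$ for every $\varepsilon>0$. In (b), with $\mu(x)$ chosen to attain the infimum, it gives $J^*\le J_\mu\le J_\infty$. In both cases $J_\infty\le J^*$ by (1), and (i) follows.

(ii) ⇔ (iii). Let $J\ge\bar J$ and fix $x$. The section of $P(D(J))$ at $x$ is
$$\{\lambda\in\mathbb R\mid H(x,u,J)\le\lambda\ \text{ for some }u\in U(x)\}.$$
If $(TJ)(x)=\infty$, this set is empty and every control attains the infimum defining $(TJ)(x)$. Otherwise it is a half-line with left endpoint $(TJ)(x)$, and it contains that endpoint exactly when the infimum is attained. Hence $\overline{P(D(J))}=E(TJ)$, and $P(D(J))=E(TJ)$ exactly when the infimum is attained for every $x$.

The limit of a nondecreasing sequence is at most $\lambda$ exactly when all its terms are. Therefore $\bigcap_kE(T^k\bar J)=E(J_\infty)$ and, by I.1, $\bigcap_kC_k=D(J_\infty)$. It follows that
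$$P\Big(\bigcap_kC_k\Big)\ \subset\ \overline{P\Big(\bigcap_kC_k\Big)}=E(TJ_\infty)\ \subset\ E(J_\infty)=\bigcap_k\overline{P(C_k)},$$
where the second inclusion comes from (1). That inclusion is an equality exactly when $J_\infty=TJ_\infty$, which proves (a). The first inclusion is an equality exactly when $\inf_{u\in U(x)}H(x,u,J_\infty)$ is attained for every $x$. Requiring both equalities proves (b). Q.E.D.

The proof uses I.1 only for the sequence $\{T^k\bar J\}$, and I.2 only for the function $J=J_\infty$. Assumption I.2 cannot simply be omitted from part (a), as an example given for another purpose in [1, Counterexample 1] shows.

*Counterexample.* Let $S=\{0\}$, $C=U(0)=(0,1]$ and $\bar J=0$. Let $H(0,u,J)$ equal $u$ when $J(0)\le0$, and 1 otherwise. Then I and I.1 hold and $J_\infty=TJ_\infty=0$, but every policy has value 1.

***Existence of optimal stationary policies.*** We next obtain the sufficient condition of [1, Props. 12 and 13], again without I.2.

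**PROPOSITION 2.** *Let* I *and* I.1 *hold, and let $C$ be a topological space. Suppose that for some integer $\bar k\ge0$ the sets*
$$U_k(x,\lambda)=\{u\in U(x)\mid H(x,u,T^k\bar J)\le\lambda\},\qquad x\in S,\ \lambda\in\mathbb R,\ k\ge\bar k,$$
*are closed and compact. Then:*

(a) *The conditions of Proposition* 1(b) *hold. In particular $J_\infty=TJ_\infty=TJ^*=J^*$, and an optimal stationary policy exists.*

(b) *There are $\mu_k^*\in M$, $k\ge\bar k$, with $T_{\mu_k^*}T^k\bar J=T^{k+1}\bar J$. For any such sequence, $\{\mu_k^*(x)\}$ has an accumulation point whenever $J^*(x)<\infty$, and all its accumulation points lie in $U(x)$. If $\mu^*\in M$ selects an accumulation point at each such $x$, then $J_{\mu^*}=J^*$.*

*Proof.* (a) Fix $x$ with $J_\infty(x)<\infty$, and put
$$K_k=U_k\Big(x,\,J_\infty(x)+\frac1{k+1}\Big),\qquad k\ge\bar k .$$
These closed compact sets decrease with $k$. They are nonempty because $(T^{k+1}\bar J)(x)\le J_\infty(x)$, so they have a common point. By I.1, every common point $u$ satisfies $H(x,u,J_\infty)\le J_\infty(x)$. Where $J_\infty(x)=\infty$, every admissible control satisfies this inequality. Since $J_\infty\le TJ_\infty$ by (1), condition (ii) of Proposition 1(b) holds.

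(b) If $(T^{k+1}\bar J)(x)$ is finite, the sets $U_k(x,(T^{k+1}\bar J)(x)+1/n)$, $n\ge1$, likewise have a common point, which serves as $\mu_k^*(x)$. Otherwise any admissible control serves.

Now take any such sequence and let $J^*(x)=J_\infty(x)<\infty$. Then $\mu_n^*(x)\in K_n\subset K_k$ for $n\ge k\ge\bar k$. Accumulation points therefore exist, and each lies in every $K_k$. As in (a), $T_{\mu^*}J_\infty\le J_\infty$, and Lemma 1(b) gives $J_{\mu^*}\le J_\infty=J^*$. Q.E.D.

Closedness is automatic when $C$ is Hausdorff. It is used tacitly in [1] and cannot be dropped: in the indiscrete topology every set is compact, and the example of § 1 would contradict the conclusion.

To see what is gained by omitting I.2, take $\bar J=e$ and the multiplicative mapping
$$H(x,u,J)=\exp(g(x,u))\,J(f(x,u)),$$
where $f:S\times C\to S$ and $g$ is finite, nonnegative and unbounded on admissible pairs. Here I and I.1 hold and I.2 fails. Proposition 2 still applies if, for instance, each $U(x)$ is finite.

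***Bellman's equation.*** The results that precede the criterion in [1], namely Propositions 4, 5 and 7 there, were not needed above. They too follow quickly from Lemma 1. The argument is essentially the one used for additive costs in [2], and the passage from $TJ^*\le J^*$ to equality is the device of Tarski [11].

**PROPOSITION 3.** *Let* I, I.1 *and* I.2 *hold. Then:*

(a) *$J^*=TJ^*$, and $J^*\le J$ whenever $J\ge\bar J$ and $TJ\le J$.*

(b) *For each $\varepsilon>0$ some policy satisfies $J_\pi\le J^*+\varepsilon e$. If $\alpha<1$, it may be taken stationary.*

(c) *$J_\mu=J^*$ if and only if $T_\mu J^*=TJ^*$. If some policy is optimal, then so is a stationary one.*

*Proof.* (a) The second assertion follows from Lemma 1(a). For a policy $\pi$ with tail $\pi'=\{\mu_1,\mu_2,\dots\}$, I.1 gives
$$J_\pi=T_{\mu_0}J_{\pi'}\ge T_{\mu_0}J^*\ge TJ^* .\tag{2}$$
Hence $TJ^*\le J^*$. The function $J=TJ^*$ then satisfies $J\ge\bar J$ and $TJ\le J$, so $J^*\le TJ^*$ by the second assertion.

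(b) Apply Lemma 1(a) to $J^*$. If $\alpha<1$, choose $\mu$ with $T_\mu J^*\le J^*+(1-\alpha)\varepsilon e$. By I.2, Lemma 1(b) then applies to $J^*+\varepsilon e$.

(c) If $\pi$ is optimal, then (2) and (a) give $T_{\mu_0}J^*=TJ^*$. Conversely, if $T_\mu J^*=TJ^*$, then $J_\mu\le J^*$ by (a) and Lemma 1(b). Both assertions follow. Q.E.D.
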